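\documentclass[a4paper]{ifacconf}

\usepackage{amsmath, amssymb, amsfonts}
\usepackage[round]{natbib}
\usepackage{enumitem}

\renewcommand{\qed}{\hfill\ensuremath{\blacksquare}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cl}{cl}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\bbR}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for Augmented Projected Saddle Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hauswirth, Ortmann, Bolognani, and D\"orfler showed that a one-sided
quadratic penalty makes the projected saddle flow of a convex program
converge, and that only equilibria remain in its zero-dissipation set.
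We give a short proof of their theorem in which no limiting differential
equation has to be solved. In the limit set of a trajectory, minimize first
the sum of the multipliers and then the Lagrangian. The resulting point is an
equilibrium, and the trajectory converges to it. This argument allows primal
projections and needs neither strict complementarity nor Lipschitz gradients.
One further differential inequality yields the statement on the
zero-dissipation set.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Since \citet{kose} and \citet{ahu}, constrained convex programs have been
solved by letting the primal variables descend, and the multipliers ascend,
along the gradient of a Lagrangian. Without strict convexity such a saddle
flow can oscillate forever. A common remedy is to penalize constraint
violations.

In this paper we revisit the main result of \citet[Thm~3]{hobd}, which
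concerns the penalty $\frac{\rho}{2}\|\max\{0,g(x)\}\|^2$ for constraints
$g(x)\le0$. Assuming strict complementarity and no primal projection, it makes
two assertions: trajectories approach the solution set, and the largest
invariant subset of the zero-dissipation set is the set of equilibria. The
original proof derives a six-part description of the zero-dissipation set,
reduces the flow there to a linear Hamiltonian system, solves that system by a
singular value decomposition, and applies an invariance principle for
discontinuous dynamics.

Our contribution is a simpler proof of both assertions. Since the flow is
non-expansive, a trajectory converges as soon as its limit set contains
\emph{one} equilibrium. Two successive minimizations produce such a point
(Lemma~\ref{lem:key}), so we need not describe the other motions in the limit
set. For the second assertion, we show that a trajectory in the
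zero-dissipation set can never get closer to its own limit. Apart from
elementary convex analysis, we quote only the existence of trajectories.

The closest related work is the following. \citet{fp} studied modified
Lagrangians for non-strictly convex problems by means of an invariance
principle for hybrid automata, whose hypotheses can fail for these
flows~\citep{cmc}. \citet[Thm~42]{hl} prove convergence of a penalty method
within a general theory of $C^2$ saddle functions on convex domains, so we
claim no novelty for convergence in that smooth setting. Their route passes
through flows of isometries, faces of the domain, and a linear equation for
the limiting solutions. We need none of these, and our Lagrangian is in
general only $C^1$. Short invariance arguments are known for equality
constraints~\citep[Prop.~3]{zwyh} and for a differently augmented flow with a
continuous vector field~\citep[Thm~3.4]{liu}. In those settings zero
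dissipation immediately gives $\dot\mu=0$ for the multiplier $\mu$, which is
false for the flow considered here.

Several of our ingredients are borrowed. The stability estimate is classical,
as is the passage from a stable limit point to convergence
\citep{ahu,cmc,goebel}. The sign of $\dot\mu$ on the feasible set, and the
equality of gradients in Proposition~\ref{prop:zero}, are also exploited by
\citet{hobd}. The decrease of the Lagrangian under a constant multiplier is
used, for instance, by \citet{liu}. Auxiliary functions on limit sets are a
familiar tool as well; see \citet{ae}.

Sections~\ref{sec:prelim} and~\ref{sec:problem} introduce the setting, and
Section~\ref{sec:stab} recalls the stability estimate.
Section~\ref{sec:zero} treats its equality case. The theorem is proved in
Section~\ref{sec:limit}, and the examples of Section~\ref{sec:examples}
explain its hypotheses. Section~\ref{sec:conc} concludes.

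\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Inner products and norms are Euclidean, and $\cl$ denotes closure.
Inequalities and maxima of vectors are componentwise. For
$g:\bbR^n\to\bbR^m$, the matrix $\nabla g(x)\in\bbR^{n\times m}$ has columns
$\nabla g_i(x)$.

\subsection{Projected Dynamical Systems}

Let $\calZ\subseteq\bbR^d$ be closed and convex, with normal cone $N_z\calZ$
at $z\in\calZ$. Write $[v]_\calZ^z$ for the projection of $v$ onto the tangent
cone at $z$. By Moreau's decomposition, $v-[v]_\calZ^z$ is the projection of
$v$ onto $N_z\calZ$ and is orthogonal to $[v]_\calZ^z$. Thus $[v]_\calZ^z=0$
if and only if $v\in N_z\calZ$, and
\begin{align}
  \langle z-\hat z,[v]_\calZ^z\rangle&\le\langle z-\hat z,v\rangle
  \quad\text{for all }\hat z\in\calZ,\label{eq:proj1}\\
  \langle v,[v]_\calZ^z\rangle&=\|[v]_\calZ^z\|^2.\label{eq:proj2}
\end{align}
A \emph{trajectory} of
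\begin{equation}\label{eq:pds}
  \dot z=[F(z)]_\calZ^z
\end{equation}
is a locally absolutely continuous map $z:[0,\infty)\to\calZ$ that
satisfies~\eqref{eq:pds} almost everywhere. All relations involving time
derivatives are meant almost everywhere. A \emph{two-sided trajectory} is
defined in the same way on $\bbR$.

A set is \emph{forward invariant} if every trajectory starting in it stays in
it. It is \emph{two-sided invariant} if it is a union of images of two-sided
trajectories. We use the following standard existence result.

\begin{theorem}\label{thm:exist}
Let $F:\calZ\to\bbR^d$ be continuous with
$\langle z-\hat z,F(z)-F(\hat z)\rangle\le0$ for all $z,\hat z\in\calZ$. Then
a trajectory of~\eqref{eq:pds} starts at every point of $\calZ$.
\end{theorem}

This is \citet[Thm~3.1]{brezis} for the operator $z\mapsto N_z\calZ-F(z)$,
which is maximal monotone by \citet[Thm~3]{rocksum}.

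\section{Problem Formulation}\label{sec:problem}

Consider the program
\begin{equation}\label{eq:opt}
  \underset{x\in\calX}{\text{minimize}}\quad f(x)\qquad
  \text{subject to}\quad g(x)\le0,
\end{equation}
and set $\calZ:=\calX\times\bbR^m_{\ge0}$. A \emph{solution} is a KKT pair,
that is, a point $z^\star=(x^\star,\mu^\star)\in\calZ$ with
\begin{equation}\label{eq:kkt}
\begin{gathered}
  -\nabla f(x^\star)-\nabla g(x^\star)\mu^\star\in N_{x^\star}\calX,\\
  g(x^\star)\le0,\qquad \mu^{\star T}g(x^\star)=0.
\end{gathered}
\end{equation}
It is \emph{strictly complementary} if $\mu_i^\star>0$ whenever
$g_i(x^\star)=0$. The following is assumed throughout.

\begin{assumption}\label{ass:main}
The set $\calX\subseteq\bbR^n$ is closed and convex, $f,g_1,\dots,g_m$ are
convex and differentiable on $\bbR^n$, and a solution exists.
\end{assumption}

The hypotheses of \citet{hobd} imply Assumption~\ref{ass:main}. Recall that
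differentiable convex functions are $C^1$ \citep[Cor.~25.5.1]{rockca}. By
convexity and~\eqref{eq:kkt}, every solution satisfies
\begin{equation}\label{eq:min}
  f(x)+\mu^{\star T}g(x)\ge f(x^\star)\quad\text{for all }x\in\calX.
\end{equation}
In particular, $f(x^\star)$ is the optimal value of~\eqref{eq:opt}.

Fix $\rho>0$ and define the penalty and the augmented Lagrangian by
\begin{align*}
  P(x)&:=\tfrac{\rho}{2}\|\max\{0,g(x)\}\|^2,\\
  L(x,\mu)&:=f(x)+\mu^Tg(x)+P(x).
\end{align*}
Then $L$ is $C^1$, and it is convex in $x\in\bbR^n$ for $\mu\ge0$. The
\emph{projected saddle flow} is~\eqref{eq:pds} with $z=(x,\mu)$ and
$F:=(-\nabla_xL,\nabla_\mu L)$. Explicitly,
\begin{subequations}\label{eq:flow}
\begin{align}
  \dot x&=[-\nabla_xL(x,\mu)]_\calX^x,\label{eq:primal}\\
  \dot\mu_i&=\begin{cases}
    g_i(x)&\text{if }\mu_i>0,\\
    \max\{0,g_i(x)\}&\text{if }\mu_i=0.
  \end{cases}\label{eq:dual}
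\end{align}
\end{subequations}
Let $\calF:=\{(x,\mu)\in\calZ\mid g(x)\le0\}$. From~\eqref{eq:dual},
\begin{equation}\label{eq:signs}
  \dot\mu\ge g(x)\ \text{ on }\calZ,\qquad \dot\mu\le0\ \text{ on }\calF.
\end{equation}
Moreover, $\dot\mu=0$ exactly when $g(x)\le0$ and $\mu^Tg(x)=0$, and then
$\nabla P(x)=0$. Hence the equilibria of~\eqref{eq:flow} are precisely the
solutions of~\eqref{eq:opt}.

\section{Stability of the Saddle Flow}\label{sec:stab}

For $z=(x,\mu)\in\calZ$ and $y\in\bbR^n$, let
\begin{equation*}
  D_z(y):=L(y,\mu)-L(x,\mu)-\nabla_xL(x,\mu)^T(y-x).
\end{equation*}
Convexity gives $D_z\ge0$ on $\bbR^n$. The next estimate is standard, and its
short proof is in the appendix.

\begin{proposition}\label{prop:stab}
A trajectory of~\eqref{eq:flow} starts at every point of $\calZ$, and the
distance between any two trajectories is non-increasing. For every solution
$z^\star$ and every $z\in\calZ$,
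\begin{equation}\label{eq:diss}
  \langle z-z^\star,[F(z)]_\calZ^z\rangle
  \le-P(x)+\mu^Tg(x^\star)-D_z(x^\star).
\end{equation}
\end{proposition}

Along a trajectory, the left side of~\eqref{eq:diss} equals
$\frac12\frac{d}{dt}\|z-z^\star\|^2$. Each of the three terms on the right is
non-positive. In particular, trajectories are bounded.

Proposition~\ref{prop:stab} also shows that limit sets are forward invariant.
Indeed, if $z$ and $w$ are trajectories and $z(t_k)\to w(0)$, then
$z(t_k+t)\to w(t)$ for each $t\ge0$. This applies to $t_k\to\infty$ and, if
$z$ is two-sided, to $t_k\to-\infty$.

\section{The Zero-Dissipation Set}\label{sec:zero}

Following \citet{hobd}, associate with a solution $z^\star$ the
\emph{zero-dissipation set}
\begin{equation*}
  \calM_{z^\star}:=\cl\{z\in\calZ\mid
  \langle z-z^\star,[F(z)]_\calZ^z\rangle=0\}.
\end{equation*}
It contains every equilibrium. The following properties are not needed for
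convergence, only for identifying the invariant subsets of $\calM_{z^\star}$.

\begin{proposition}\label{prop:zero}
Every $(x,\mu)\in\calM_{z^\star}$ satisfies $g(x)\le0$,
$\mu^Tg(x^\star)=0$, and
\begin{equation}\label{eq:grad}
  \nabla_xL(x,\mu)=\nabla f(x^\star)+\nabla g(x^\star)\mu.
\end{equation}
\end{proposition}

\begin{pf}
The three terms on the right of~\eqref{eq:diss} are non-positive and
continuous in $z$, so each vanishes on $\calM_{z^\star}$. This gives the first
two claims and $D_z(x^\star)=0$. Thus $x^\star$ minimizes $D_z$ over $\bbR^n$.
Hence $\nabla D_z(x^\star)=0$, which is~\eqref{eq:grad} because
$\nabla P(x^\star)=0$.\qed
\end{pf}

\section{Limit Behavior under Augmentation}\label{sec:limit}

The convergence proof rests on one observation.

\begin{lemma}\label{lem:key}
Every non-empty, compact, forward invariant set $\calK\subseteq\calF$ contains
an equilibrium of~\eqref{eq:flow}.
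\end{lemma}

\begin{pf}
Among the points of $\calK$ that minimize $\sum_i\mu_i$, choose one that
minimizes $L$. The trajectory from this point stays in $\calK$ and has
$\dot\mu\le0$ by~\eqref{eq:signs}. By the first minimization, $\mu$ is
constant. Then~\eqref{eq:proj2} and~\eqref{eq:primal} give
$\frac{d}{dt}L(x,\mu)=-\|\dot x\|^2$. By the second minimization, $x$ is
constant too.\qed
\end{pf}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\rho>0$, and let $z^\star$ be a
solution of~\eqref{eq:opt}.
\begin{enumerate}[label=(\roman*)]
  \item\label{it:conv} Every trajectory of~\eqref{eq:flow} converges to a
  solution of~\eqref{eq:opt}.
  \item\label{it:forward} If $\calX=\bbR^n$ and $z^\star$ is strictly
  complementary, then the largest forward invariant subset of
  $\calM_{z^\star}$ is the set of equilibria.
  \item\label{it:two} If $\calX=\bbR^n$, then the largest two-sided invariant
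  subset of $\calM_{z^\star}$ is the set of equilibria.
\end{enumerate}
\end{theorem}

Parts~\ref{it:conv} and~\ref{it:forward} give the theorem of \citet{hobd},
whose proof takes $z^\star$ strictly complementary. Part~\ref{it:two} covers
an arbitrary reference solution. In that case invariance has to be understood
as two-sided, as Section~\ref{sec:examples} shows.

\begin{pf}
\ref{it:conv} The limit set $\calK$ of a trajectory $z$ as $t\to\infty$ is
non-empty, compact, and forward invariant. Since $\|z(t)-z^\star\|$ is
monotone, all points of $\calK$ have the same distance from $z^\star$.
By~\eqref{eq:diss} and continuity, $P$ therefore vanishes along every
trajectory in $\calK$, so $\calK\subseteq\calF$. Lemma~\ref{lem:key} provides
an equilibrium $\bar z\in\calK$. The distance $\|z(t)-\bar z\|$ is
non-increasing and tends to zero along a sequence. Hence $z(t)\to\bar z$.

\ref{it:forward} Equilibria lie in $\calM_{z^\star}$ and form a set that is
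invariant in both senses. It remains to show that a trajectory $z=(x,\mu)$
contained in $\calM_{z^\star}$ is constant. By~\ref{it:conv}, it converges to
a solution $\bar z=(\bar x,\bar\mu)\in\calM_{z^\star}$. Put
\begin{equation*}
  A:=\nabla g(x^\star),\qquad \ell(y):=g(x^\star)+A^T(y-x^\star),
\end{equation*}
so that $\ell\le g$ by convexity. We have
\begin{equation*}
  \mu\ge\bar\mu,\qquad \dot\mu\ge\ell(x),\qquad \dot x=-A(\mu-\bar\mu).
\end{equation*}
The first two relations follow from~\eqref{eq:signs} and
$\calM_{z^\star}\subseteq\calF$. The third follows from~\eqref{eq:grad} at $z$
and at $\bar z$, since $\calX=\bbR^n$ gives $\dot x=-\nabla_xL(z)$ and
$\nabla_xL(\bar z)=0$. Consequently, for any fixed $y\in\bbR^n$,
\begin{align}
  \tfrac12\tfrac{d}{dt}\|z-(y,\bar\mu)\|^2
  &=(\mu-\bar\mu)^T\big(\dot\mu-A^T(x-y)\big)\notag\\
  &\ge(\mu-\bar\mu)^T\ell(y).\label{eq:reverse}
\end{align}
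Take $y=\bar x$. We have $\ell(\bar x)\le g(\bar x)\le0$,
while~\eqref{eq:kkt} and convexity give
\begin{align*}
  \mu^{\star T}\ell(\bar x)&=-\nabla f(x^\star)^T(\bar x-x^\star)\\
  &\ge f(x^\star)-f(\bar x)=0.
\end{align*}
Thus $\ell_i(\bar x)=0$ whenever $\mu_i^\star>0$. For every other index,
strict complementarity gives $g_i(x^\star)<0$, and so $\mu_i=\bar\mu_i=0$ by
Proposition~\ref{prop:zero}. The lower bound in~\eqref{eq:reverse} is
therefore zero. Hence $\|z(t)-\bar z\|$ is non-decreasing and tends to zero,
which forces $z\equiv\bar z$.

\ref{it:two} Let $z$ be a two-sided trajectory in $\calM_{z^\star}$. The
derivation of~\eqref{eq:reverse} did not use strict complementarity and is
valid on all of $\bbR$. For $y=x^\star$, its lower bound is
$(\mu-\bar\mu)^Tg(x^\star)=0$, so $z$ is bounded as $t\to-\infty$.
Lemma~\ref{lem:key}, applied to the limit set at $-\infty$, yields an
equilibrium $\hat z$ and times $t_k\to-\infty$ with $z(t_k)\to\hat z$. For
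every $t$, Proposition~\ref{prop:stab} now gives
$\|z(t)-\hat z\|\le\lim_k\|z(t_k)-\hat z\|=0$.\qed
\end{pf}

\begin{remark}
\citet{hobd} caution that a second LaSalle argument inside a limit set does
not, in general, locate that whole set. We use Lemma~\ref{lem:key} only to
find one equilibrium in it. Non-expansiveness then excludes all other limit
points.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}

In all three examples, $n=m=1$ and $g(x)=x$.

\emph{The closure in $\calM_{z^\star}$.}
Take $\calX=\bbR$, $f(x)=-x$, and $z^\star=(0,1)$, as in \citet{hobd}. The
dissipation vanishes for $x\le0$ and $\mu>0$, so $\calM_{z^\star}=\calF$. This
set contains $(-1,0)$, where the dual projection is active. The reduction to a
linear system in \citet[Prop.~4(vi) and Prop.~5]{hobd} thus fails at some
points added by the closure. Our proof covers these points, since it uses only
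the inequalities~\eqref{eq:signs} for $\dot\mu$.

\emph{The choice of $z^\star$.}
Take $\calX=\bbR$, $f=0$, and $z^\star=(0,0)$. Again $\calM_{z^\star}=\calF$.
The trajectory that equals $(-\sin t,\cos t)$ on $[0,\pi/2]$ and then rests at
$(-1,0)$ stays in this set. In part~\ref{it:forward} it is therefore $z^\star$
itself that must be strictly complementary. It is not enough that another
solution, here $(-1,0)$, has this property.

\emph{Primal projections.}
Take $\calX=(-\infty,0]$, $f(x)=-x$, and the strictly complementary solution
$z^\star=(0,1)$. Now $\calM_{z^\star}=\calZ$, which contains the non-constant
two-sided trajectory $(\min\{t,0\},0)$. Hence $\calX=\bbR^n$ cannot be dropped
from~\ref{it:forward} or~\ref{it:two}, although convergence holds without it.

\section{Conclusion}\label{sec:conc}

The penalty makes every limit point feasible. On the feasible set the
multipliers cannot increase, and when they are constant the Lagrangian
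decreases unless the state is at rest. These facts place an equilibrium in the
limit set and so prove convergence. Strict complementarity and the absence of
primal projections matter only for the finer question of which trajectories
remain in the zero-dissipation set.

\appendix

\section{Proof of Proposition~\ref{prop:stab}}

Since $L$ is affine in $\mu$, all $z,\hat z\in\calZ$ satisfy
\begin{equation}\label{eq:identity}
  \langle z-\hat z,F(z)\rangle=L(\hat x,\mu)-L(x,\hat\mu)-D_z(\hat x).
\end{equation}
Exchanging $z$ and $\hat z$ and adding the two identities gives
$\langle z-\hat z,F(z)-F(\hat z)\rangle\le0$, so trajectories exist by
Theorem~\ref{thm:exist}. For two trajectories, applying~\eqref{eq:proj1} at
each of them yields $\frac{d}{dt}\|z-\hat z\|^2\le0$.

Finally, take $\hat z=z^\star$ in~\eqref{eq:identity}. We have
$L(x^\star,\mu)=f(x^\star)+\mu^Tg(x^\star)$, and~\eqref{eq:min} gives
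$L(x,\mu^\star)\ge f(x^\star)+P(x)$. Together with~\eqref{eq:proj1}, this
proves~\eqref{eq:diss}.\qed

\end{document}
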